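# At fixed gain, elementary latching chains of neuron pairs need exponentially many Hebbian memories

Claude

*Autonomous unpublished manuscript*

## Abstract

In latching dynamics, synaptic depression carries a network from one memory to an overlapping one. Chossat, Krupa and Lavigne described such transitions by elementary heteroclinic chains. For patterns of two active neurons, they showed that the weights must increase along the chain. This leaves room for chains of $L$ patterns with weights of order $L$. We show that at fixed gain the Hebbian rule forbids this. We use their firing-rate model, with slow depression, non-negative inhibition, and weights that count the memories shared by two neurons. At fixed inverse gain $\mu$, the longest elementary chain of pairs with weights at most $W$ along it has length $\kappa\ln W+O_\mu(1)$, where $\kappa=7.92\ldots$ is explicit. Such a chain therefore needs exponentially many learned patterns. Uniformly in $\mu$, the maximal length has order $\min(W,\mu+\ln W)$. If the chain neurons have tridiagonal connectivity, the sharp constant is $2.24\ldots$, and the length is also bounded in terms of the gain and the strength of depression alone. The networks attaining the bounds have distinct learned patterns, all of them stable.

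## 1 Introduction

Latching is the spontaneous passage of an attractor network through a sequence of memories [5]. It has been used to model semantic priming [6]. Chossat, Krupa and Lavigne [1], building on [2], gave it a geometric description in a network with depressing synapses [7]. An active pattern loses stability, one neuron switches off, and the resulting saddle recruits a new neuron.

For patterns of two neurons they proved that the weights between consecutive neurons must increase. They proposed a programme in two steps: design a small network that supports a chain, then add neurons and memories until its matrix obeys the Hebbian rule. They considered chains of up to five patterns, and left open how far the programme extends.

Köksal Ersöz, Aguilar, Chossat, Krupa and Lavigne [3] later obtained chains with constant weights by replacing the heteroclinic connections with excitable ones, which need noise of sufficient size. Long sequences are also known for asymmetric weights [8, 9]. For the heteroclinic chains of [1], the best bound we know is the one implied by monotonicity: a chain of $L$ pairs needs at least $L$ learned patterns.

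We replace this linear bound by an exponential one at fixed gain, and find the exact growth rate of the weights. The source of the bound is the triangle inequality for correlations of binary variables [4]. It forces a neuron with two strong links to excite itself strongly. That delays its switching off, so the next link must be stronger still. We also carry out both steps of the programme of [1] for chains of any length, at the optimal rate.

## 2 Materials and Methods

The model of [1] is

$$\dot x_i=x_i(1-x_i)F_i,\qquad F_i=-\mu x_i-I-\lambda\sum_j x_j+\sum_j J_{ij}s_jx_j, \tag{1}$$

$$\dot s_i=\frac{1-s_i}{\tau_r}-Ux_is_i. \tag{2}$$

Throughout, $\mu,I,\lambda\ge0$, $\tau_r,U>0$, and $J$ is symmetric with non-negative entries. Put

$$h=I+\lambda,\qquad \theta=\mu+I+2\lambda,\qquad S=(1+\tau_rU)^{-1}.$$

A pattern is a vertex of $[0,1]^N$, identified with its set of active neurons. The matrix $J$ is *Hebbian* if there are $P$ learned patterns such that $J_{ij}$ is the number of them containing both $i$ and $j$. This is the sparse-limit rule adopted in [1]. The inverse gain $\mu$ is thus measured in units of one Hebbian increment.

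### 2.1 Eigenvalues

For frozen $s$, the eigenvalue at a pattern along $x_i$ is $F_i$ if $i$ is inactive and $-F_i$ if $i$ is active. So a pattern $X$ is stable at $s=\mathbf 1$ when

$$\sum_{j\in X}(J_{ij}-\lambda)>I+\mu\quad(i\in X),\qquad \sum_{j\in X}(J_{ij}-\lambda)<I\quad(i\notin X). \tag{3}$$

### 2.2 Chains of pairs

As in [1], consider the patterns $\xi^k=\{k,k+1\}$, $1\le k\le L$, and the transition states $\hat\xi^k=\{k+1\}$. The network may contain any number of other neurons. We assume $L\ge3$ and write

$$w_k=J_{k,k+1},\qquad d_k=J_{kk},\qquad c_k=J_{k-1,k+1}.$$

We call the $w_k$ the *links*.

Transitions are instantaneous on the synaptic time scale. Given times $0=t_0<\dots<t_{L-1}$, let $s$ solve (2) with $s(0)=\mathbf 1$ and $x=\xi^k$ on $(t_{k-1},t_k)$. Set $a_k=s_k(t_k)$, $b_k=s_{k+1}(t_k)$ and $b_0=1$. On this interval $s_k-S$ and $s_{k+1}-S$ decay by the same factor. Hence $S<b_k<1$, $a_k\le b_k$, and

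$$a_k=b_{k-1}b_k+\chi_k,\qquad \chi_k=\frac{S}{1-S}(1-b_{k-1})(1-b_k). \tag{4}$$

Conversely, any numbers $b_k\in(S,1)$ determine such times.

**Definition.** These data form an *elementary chain of length $L$* if:

- **(C1)** every $\xi^k$ is stable at $s=\mathbf 1$;
- **(C2)** $d_ka_k+w_kb_k\le\theta$ for $k<L$;
- **(C3)** $w_kb_k<h<w_{k+1}b_k$ for $k<L$.

Condition (C2) says that $\xi^k$ has lost stability along $x_k$ by time $t_k$. Condition (C3) says that $\hat\xi^k$ then attracts along $x_k$ and repels along $x_{k+2}$. These are the requirements of [1, Appendix A]. By (C3) the links increase. From now on "chain" means elementary chain.

A chain is *regular* if (C2) is an equality and all the remaining eigenvalues are negative: those at $\xi^k$ during $[t_{k-1},t_k]$, those at $\hat\xi^k$ at time $t_k$, and those at $\xi^L$ at time $t_{L-1}$. Since $F_i$ is affine along each edge, the connections $\xi^k\to\hat\xi^k\to\xi^{k+1}$ then exist at time $t_k$.

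A Hebbian network is *admissible* if its learned patterns are distinct, include $\xi^1,\dots,\xi^L$, and are all stable at $s=\mathbf 1$.

**Problem.** How long can a chain be in a Hebbian network with given weights and gain?

Our restrictions on length hold for all chains. Our constructions give regular chains in admissible networks.

### 2.3 Effect of noise

Regular chains are followed by actual solutions. Multiply the right side of (2) by $\varepsilon$. Add to the right side of (1) the inward noise $\eta\,\omega_i(t)(1-2x_i)$, where the $\omega_i$ are arbitrary measurable functions with values in $[1,2]$.

**Proposition 1.** *Fix a regular chain and a sufficiently small $\beta>0$. If $\eta>0$ and $\varepsilon\ln(1/\eta)>0$ are small enough, the solution starting at $(\xi^1,\mathbf 1)$ is within $\beta$ of $\xi^k$ whenever $t_{k-1}+\beta\le\varepsilon t\le t_k-\beta$. It is within $\beta$ of $\xi^L$ when $\varepsilon t=t_{L-1}+\beta$.*

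The proof is in Appendix C.

## 3 Results

The letter $C$ denotes absolute constants. Define

$$\rho_1=\frac{1+\sqrt3}{2},\qquad \rho_2=\sqrt5-1,\qquad \rho_3=\frac{\sqrt{17}-1}{2},$$

$$\kappa=\frac1{\ln\rho_1}+\frac1{\ln\rho_2}=7.92\ldots,\qquad \kappa_0=\frac1{\ln\rho_3}=2.24\ldots$$

### 3.1 A constraint imposed by the Hebbian rule

Every binary vector $y$ satisfies $(y_k-y_{k-1})(y_k-y_{k+1})\ge0$. Summing over the learned patterns gives the classical triangle inequality [4]:

$$d_k\ge w_{k-1}+w_k-c_k\qquad(2\le k\le L). \tag{5}$$

Adding neurons or memories cannot remove this constraint. It already affects two examples in the arXiv version of [1]. The five-neuron matrix has $d_4=11<6+7$, and the six-neuron matrix has $d_2=14<6+13$. Neither is a submatrix of a Hebbian matrix. The patterns listed there for the 61-neuron extension in fact give $d_4=16$.

For a sequence $z_k\in(1,2)$, put $u_k=z_k-1$, $v_k=2-z_k$, $\Delta_k=z_{k+1}-z_k$, and

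$$\Phi_k=\frac12\Big(z_k+\frac{z_{k-1}+2z_k-2}{z_k}\Big),\qquad \Psi_k=\frac12\Big(z_k+\frac{z_{k-1}+z_k}{z_k}\Big).$$

Direct computation gives

$$\Phi_k-1=\frac{u_k}2+\frac{u_k+u_{k-1}}{2z_k},\qquad 2-\Phi_k=\frac{v_k}2+\frac{v_{k-1}}{2z_k},\qquad \Phi_k-z_k=\frac{u_kv_k-\Delta_{k-1}}{2z_k}, \tag{6}$$

$$2-\Psi_k=\frac{v_k}2+\frac{\Delta_{k-1}}{2z_k},\qquad \Psi_k-z_k=\frac{v_k}2-\frac{\Delta_{k-1}}{2z_k}. \tag{7}$$

**Proposition 2.** *Consider a chain whose matrix satisfies (5), and set $z_k=w_k/h$ and $\nu=\mu/h$. Then $1<z_2<\dots<z_L<2$. For $3\le k<L$,*

$$z_{k+1}\ge\Phi_k-\nu,\qquad\text{and}\qquad z_{k+1}\ge\Psi_k-\nu+\chi_k\ \text{ if }c_k=0.$$

*Proof.* By (C3), $h>0$ and $z_k>1/b_{k-1}>1$ for $k\ge2$. Stability of $\xi^{k-1}$ along $x_{k+1}$ gives $w_k+c_k<I+2\lambda\le2h$. Hence $z_k<2$, and (5) yields $d_k/h\ge z_{k-1}+2z_k-2$. If $c_k=0$, it yields $d_k/h\ge z_{k-1}+z_k>2$.

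Now use (C2), (4), $b_k>1/z_{k+1}$ and $b_{k-1}>1/z_k$:

$$2+\nu\ge\frac\theta h\ge\frac1{z_{k+1}}\Big(z_k+\frac{d_k}{hz_k}\Big)+\frac{d_k}{h}\chi_k.$$

Multiply by $z_{k+1}/2\in(1/2,1)$ and insert the lower bounds on $d_k$. ∎

The recurrence $z_{k+1}=\Phi_k$ has the fixed points $1$ and $2$. An increasing orbit leaves $1$ at rate $\rho_1$ and approaches $2$ at rate $1/\rho_2$. So at $\mu=0$ a long chain must have links exponentially close to $h$ or to $2h$.

### 3.2 The cost of a long chain

**Theorem 1.** *Consider a chain whose matrix satisfies (5). Let $W=w_L$ and $\gamma=\min_{2\le k<L}(w_{k+1}-w_k)$. Then*

$$L\le\kappa\ln(W/\gamma)+C(1+\mu/\gamma).$$

*If all $c_k$ vanish, then*

$$L\le\kappa_0\ln\min\{W/\gamma,\ 1+\tau_rU\}+C(1+\mu/\gamma).$$

The proof is in Appendix A. The theorem has three immediate consequences.

1. For a Hebbian matrix, $\gamma\ge1$ and $W\le P$. Hence
$$P\ge W\ge e^{-C(1+\mu)}\,1.134^{L},$$
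whatever the number of neurons and the other learned patterns.
2. Under the band assumption of [1], all $c_k$ vanish, and the base improves to $1.561$. Moreover, a Hebbian network then has $L\le\kappa_0\ln(1+\tau_rU)+C(1+\mu)$. At fixed gain and depression strength, no enlargement of the network gives arbitrarily long chains.
3. Suppose a chain survives when any one link is multiplied by $1+\delta$. Then $\gamma\ge\delta h\ge\delta W/2$. At $\mu=0$, (5) therefore forces the tolerance $\delta\le Ce^{-L/\kappa}$.

### 3.3 The bounds are attained

**Theorem 2.** *Let $\mu\ge0$ and let $\Lambda$ be an integer. In each case below, for suitable $I,\lambda,\tau_r,U$, there is a regular chain with all links less than $2\Lambda$.*

- **(a)** *If $\Lambda\ge C(1+\mu)$: in an admissible network, with $L\ge\kappa\ln\frac{\Lambda}{1+\mu}-C$.*
- **(b)** *If $\Lambda\ge C(1+\mu)$: in an admissible network that is tridiagonal on the chain neurons, with $1+\tau_rU=\Lambda$ and $L\ge\kappa_0\ln\frac{\Lambda}{1+\mu}-C$.*
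- **(c)** *If $C\le\Lambda\le\mu$: in an admissible network, with $L\ge\Lambda/4$.*
- **(d)** *If $\Lambda\ge C$: for a symmetric tridiagonal integer matrix, not required to be Hebbian, with entries $O(\Lambda+\mu)$ and $L\ge\Lambda/4$.*

*In (a)–(c), the numbers of neurons and of learned patterns are bounded by a fixed polynomial in $\Lambda+\mu$.*

The proof is in Section 4. Part (d) shows that symmetry alone costs only linear weights.

**Corollary 1.** *Let $L^*(W,\mu)$ be the greatest length of a chain in an admissible network with links at most $W$, the other parameters being free. Then*

$$L^*(W,\mu)=\kappa\ln W+O_\mu(1)\qquad(W\to\infty).$$

*The same holds with $\kappa_0$ for networks that are tridiagonal on the chain neurons. Uniformly in $\mu\ge0$ and $W\ge C$,*

$$L^*(W,\mu)\asymp\min\{W,\ \mu+\ln W\}.$$

*At fixed $\mu$, the greatest length with at most $P$ learned patterns has order $\ln P$.*

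*Proof.* The upper bounds follow from Theorem 1 and from $L\le W$, which holds because the links are increasing positive integers. For the first two lower bounds take $\Lambda=\lfloor W/2\rfloor$ in (a) or (b). For the uniform one use (a) if $\mu\le\ln W$, and otherwise (c) with $\Lambda=\lfloor\min(W/2,\mu)\rfloor$. The last claim follows from the polynomial size in (a). ∎

### 3.4 Higher-order truncations

The term $\mu x_i$ in (1) comes from the first-order Taylor polynomial of $\ln\frac{x}{1-x}$ at $1/2$. Truncation at order $q$ gives $\mu\phi_q(x_i)$ instead, where we normalise so that $\phi_q(0)=0$ and $\phi_q(1)=1$. The eigenvalues at the vertices, and hence (C1)–(C3), are unchanged. Nevertheless the linear regime of Theorem 2(c) is special to $q\le2$, in the following sense.

**Corollary 2.** *Let $q\ge3$ and let $J$ be Hebbian. Suppose that each transition of a chain occurs at the loss of stability: (C2) is an equality, and at time $t_k$ an orbit runs along the edge from $\xi^k$ to $\hat\xi^k$. Then $L\le\kappa\ln w_L+C$ for every $\mu$.*

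*Proof.* With $r=\lceil q/2\rceil\ge2$ we have $\phi_q'(1)=r/\sum_{j=0}^{r-1}(2j+1)^{-1}\ge3/2$. On the edge,

$$F_k=w_kb_k-h+(d_ka_k-\lambda)x_k-\mu\phi_q(x_k).$$

This vanishes at $x_k=1$ and is negative on $(0,1)$, so $d_ka_k-\lambda\ge3\mu/2$. Therefore $h-w_kb_k=d_ka_k-\lambda-\mu\ge\mu/2$. By (C3), $w_{k+1}-w_k>\mu/2$. Apply Theorem 1 with $\gamma\ge\max(1,\mu/2)$. ∎

## 4 Examples attaining the bounds

We first build the matrix on the neurons $1,\dots,L+1$, and then extend it.

**Lemma 1.** *Suppose that $b_k\in(S,1)$ and the $a_k$ given by (4) satisfy (C3), and (C2) with equality. The chain is then regular, provided that:*

- **(R1)** *$J_{jk}+J_{j,k+1}<I+2\lambda$ for $k\le L$ and $j\notin\xi^k$, and $J_{ij}\le h$ for $|i-j|\ge2$;*
- **(R2)** *$d_{k+1}b_k>\mu+h$ and $d_{k+1}b_k+w_ka_k>\theta$ for $k<L$;*
- **(R3)** *$d_{L+1}>\mu+\lambda$.*

*Proof.* Since $s\le1$, (R1) and (C3) control all inactive directions. The inputs to the active neurons of $\xi^k$ decrease strictly on $[t_{k-1},t_k]$. So it suffices to check them at $t_k$, using (C2) and (R2). The first part of (R2) handles the active neuron of $\hat\xi^k$. At $\xi^L$ we have $d_Lb_{L-1}+w_L>\mu+2h\ge\theta$ and $d_{L+1}+w_Lb_{L-1}>\mu+\lambda+h=\theta$. Raising $s$ to $\mathbf 1$ only stabilises active directions, which gives (C1). ∎

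The next lemma, proved in Appendix B, turns a list with repetitions into distinct stable memories.

**Lemma 2.** *Let $\Lambda\ge3$ be an integer, $\lambda=\Lambda-1$ and $I\ge3$. Let $J$ support a regular chain and be the Hebbian matrix of a list of $T$ non-empty subsets of $\{1,\dots,L+1\}$. Suppose that the list consists of one copy of each $\xi^k$ and two sublists $\mathcal G$ and $\mathcal T$ with the following properties.*

- *Either $\mathcal G$ is empty or it covers every neuron exactly $\Lambda$ times. A sublist $\mathcal G_0\subseteq\mathcal G$ of at most $\lambda$ sets is specified, and $\Pi_i$ of them contain $i$.*
- *Every $A\in\mathcal T$ has at most two elements, and*
$$H_i(A)=\sum_{j\in A}(J_{ij}-\lambda)+\Pi_i-\lambda$$
*is at least $I+\mu$ for $i\in A$ and less than $I$ for $i\notin A$.*

*Then $J$ extends to an admissible network with the same parameters and the same regular chain. Its numbers of neurons and patterns are polynomial in $T+\Lambda+I+\mu$.*

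When $A=\xi^k$, the condition on $i\notin A$ follows from (R1), because $\Pi_i\le\lambda$.

### 4.1 Chains of logarithmic length: parts (a) and (b)

Let $K$ be a large absolute constant. Put $\zeta=(1+\mu)/\Lambda$ and assume $\zeta\le K^{-2}$. Constants in $O(\zeta)$ will not depend on $K$. Take

$$\lambda=\Lambda-1,\qquad I=\mu+3,\qquad S=1/\Lambda,$$

so that $h=\Lambda+\mu+2$ and $\theta=2h-3$. Set $d_1=w_1$, and for $k\ge2$:

- in case (a), $w_1=\Lambda+\lceil K(1+\mu)\rceil$ and $d_k=w_{k-1}+2w_k-2\Lambda$;
- in case (b), $w_1=\lceil1.6\Lambda\rceil$ and $d_k=w_{k-1}+w_k$.

Given $w_1,\dots,w_k$ and $b_{k-1}$, define $b_k$ by equality in (C2), using (4). Put

$$y_k=h/b_k,\qquad w_{k+1}=\lfloor y_k\rfloor+1.$$

Here we write $z_k=w_k/\Lambda$. We stop at the first index $L$ with $v_L<K\zeta$.

**The recursion is valid.** We show by induction that $w_k<y_k<w_{k+1}<2\Lambda$. Since $w_1>h$, this gives $b_k\in(1/2,1)$ and (C3).

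For $k=1$ we have $y_1=2hw_1/(2h-3)\in(w_1,w_1+3)$, so $0<\Delta_1\le4\zeta$.

For $k\ge2$ we have $b_{k-1}=1/z_k+O(\zeta)$ and $d_k<4\Lambda$. The equation for $b_k$ is

$$b_k\Big(w_k+d_k\frac{b_{k-1}-S}{1-S}\Big)=\theta-d_kS\,\frac{1-b_{k-1}}{1-S}.$$

It follows that

$$\frac{y_k}{\Lambda}\text{ and }z_{k+1}\text{ both equal }\begin{cases}\Phi_k+O(\zeta)&\text{in case (a),}\\ \Psi_k+O(\zeta)&\text{in case (b).}\end{cases} \tag{8}$$

By (6) and (7), $v_{k+1}\ge v_k/2-O(\zeta)>0$. It remains to show that $y_k>w_k$.

In case (a), the preceding step and (6) give $\Delta_{k-1}\le u_{k-1}v_{k-1}/(2z_{k-1})+O(\zeta)$. Since $u_{k-1},v_{k-1}\ge K\zeta$ and their sum is $1$,

$$u_kv_k-\Delta_{k-1}\ge u_{k-1}v_{k-1}-z_{k-1}\Delta_{k-1}\ge\tfrac14K\zeta-O(\zeta).$$

In case (b), the preceding step and (7) give $\Delta_{k-1}\le v_{k-1}/2+O(\zeta)$. Since $z_k\ge1.6$,

$$v_k-\Delta_{k-1}/z_k\ge v_{k-1}-\tfrac{13}8\Delta_{k-1}\ge\tfrac3{16}K\zeta-O(\zeta).$$

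In both cases (6)–(8) give $y_k>w_k$ for large $K$. The links are increasing integers, so the recursion stops.

**Length.** In case (a), (6) and (8) give $u_{k+1}\le u_k+u_{k-1}/2+O(\zeta)$. As $\rho_1^2=\rho_1+1/2$, we obtain $u_k\le C\zeta\rho_1^k$. So the last index $k_0$ with $u_{k_0}\le1/2$ satisfies $k_0\ge\ln(1/\zeta)/\ln\rho_1-C$. In case (b), put $k_0=2$.

Let $(p,\rho)=(1/2,\rho_2)$ in case (a) and $(p,\rho)=(1/4,\rho_3)$ in case (b). In both cases

$$p\rho+\rho^2/4=1. \tag{9}$$

By (6)–(8), $v_{k+1}\ge pv_k+v_{k-1}/4-O(\zeta)$. Adding a suitable multiple of $\zeta$ to every $v_k$ removes the error term, because $p+1/4<1$. Induction then gives $v_{k_0+j}\ge\rho^{-j}/5-O(\zeta)$. Since $v_L<K\zeta$, we get $L-k_0\ge\ln(1/\zeta)/\ln\rho-C$. These are the stated lengths.

**The list in case (a).** Let $e_k=w_k-\Lambda$. Define $\Pi_{k+1}=\Lambda-e_k$ for $1\le k\le L$, with $\Pi_1=\Pi_2$ and $\Pi_{L+2}=0$. Define

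$$g_0=0,\qquad g_k=\Lambda-\Pi_k-g_{k-1}\quad(1\le k\le L+1).$$

The sequence $\Lambda-\Pi_k$ is non-decreasing, so $0\le g_k\le\Lambda-\Pi_k$. In particular $g_k\le e_k$ for $k\le L$. The list contains:

- $\Pi_j-\Pi_{j+1}$ copies of $\{1,\dots,j\}$, for $2\le j\le L+1$;
- $2e_k$ copies of $\xi^k$, for $k\le L$;
- $g_{L+1}$ copies of $\{L+1\}$.

Its Hebbian matrix has the prescribed $w_k$ and $d_k$ for $k\le L$. Also $d_{L+1}\ge w_L$, and $J_{ij}=\Pi_j<\Lambda$ for $j\ge i+2$.

**The list in case (b).** Take $w_k$ copies of $\xi^k$. The matrix is tridiagonal, with the prescribed entries and $d_{L+1}=w_L$.

**Regularity.** In both cases the sums in (R1) are at most $2\Lambda<I+2\lambda$. For case (a), this uses $w_{k+1}+\Pi_{k+2}=2\Lambda$ and $w_{k-1}+\Pi_{k+1}<2\Lambda$.

For $k<L$ we have $d_{k+1}-w_{k+1}\ge K(1+\mu)$, so $d_{k+1}b_k>hd_{k+1}/w_{k+1}>h+\mu$. Moreover $w_k\le d_k<d_{k+1}$ and $a_k\le b_k$, so

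$$d_{k+1}b_k+w_ka_k-\theta=(d_{k+1}-w_k)b_k-(d_k-w_k)a_k>0.$$

This proves (R2). Condition (R3) follows from $d_{L+1}\ge w_L$.

**Extension.** In case (a), let $\mathcal G_0$ consist of the sets in the first item of the list. Let $\mathcal G$ consist of $\mathcal G_0$, of $g_k$ further copies of each $\xi^k$, and of the singletons. It covers neuron $k$ exactly $\Pi_k+g_{k-1}+g_k=\Lambda$ times, and $|\mathcal G_0|=\Pi_1\le\lambda$. Reserve one more copy of each $\xi^k$ and put the rest in $\mathcal T$. Every neuron has $d_i+\Pi_i\ge2\Lambda$. So for $i\in\xi^k$,

$$H_i(\xi^k)\ge e_k+3\ge I+\mu.$$

In case (b), take $\mathcal G$ empty and put all surplus copies in $\mathcal T$. Then $H_i(\xi^k)\ge3.2\Lambda-3\lambda\ge I+\mu$ for $i\in\xi^k$.

Lemma 2 completes the proof of (a) and (b).

### 4.2 Chains of linear length: parts (c) and (d)

Take $\lambda=\Lambda-1$, $I=3$ and $L=\lceil\Lambda/4\rceil$. Let $J$ be tridiagonal with $w_k=\lceil1.6\Lambda\rceil+k-1$. Put $z_k=w_k/\Lambda$ and $\alpha=\mu+\lambda=\theta-h$.

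First set $S=0$ formally. Equality in (C2) then reads

$$y_k:=\frac h{b_k}=\frac h\theta\,(w_k+d_kb_{k-1}).$$

For $k=1,\dots,L$ in turn, let $d_k$ be the least integer for which $y_k>w_k$. Raising $d_k$ by one raises $y_k$ by less than one. Hence $w_k<y_k<w_k+1$, which is (C3). Put $d_{L+1}=d_L$.

As $\Lambda\to\infty$, uniformly in $\mu$ and $k$,

$$b_k=1/z_k+o(1),\qquad d_1=\alpha(z_1+o(1)),\qquad d_k=\alpha(z_k^2+o(1))\quad(2\le k\le L).$$

Conditions (R1) and (R3) are immediate. For (R2), we have $d_{k+1}b_k=\alpha(z_k+o(1))>\alpha+3=\mu+h$. Using $a_k=b_{k-1}b_k$ and $\Lambda\le\alpha+1$,

$$d_{k+1}b_k+w_ka_k-\theta\ge\alpha\Big(\frac{(z_k-1)^2}{z_k}-o(1)\Big)>0.$$

The $b_k$ depend continuously on $S$, so these strict inequalities persist for small $S>0$. This proves (d).

If $\mu\ge\Lambda$, then $\alpha\ge2\Lambda-1$. For large $\Lambda$, each $d_i$ now exceeds the sum of the adjacent links, and

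$$d_i\ge\alpha+\Lambda+2=2\lambda+I+\mu.$$

So $J$ is the Hebbian matrix of a list of pairs and singletons. Take $\mathcal G$ empty. The last inequality, together with $\lambda\le w_k<2\lambda+I$, verifies the conditions on $H_i$. Lemma 2 gives (c). ∎

## 5 Discussion

The need for fine tuning observed in [1] has a precise form. Symmetric weights of size $L$ suffice for a chain of $L$ pairs. Hebbian weights of that size suffice only if the inverse gain also grows like $L$. At fixed gain they must grow exponentially, at a rate that we have determined.

The bounds concern elementary chains of pairs in the limit of slow depression. They do not cover larger patterns, the excitable chains of [3], negative weights, or $I<0$. The additive constants are large, so the results are asymptotic. The constants $\kappa$ and $\kappa_0$ are sharp for the links when the strength of depression may grow with the chain. For the total number of learned patterns we obtain only the order $\ln P$, and we have not minimised the number of neurons.

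## Appendix A. Proof of Theorem 1

Use the notation of Proposition 2. Put $\delta=\gamma/h$ and $\ell=\max\{0,-\ln(\delta+\nu)\}$. Since $h<W$ and $\gamma\le W$, we have $\ell\le\ln(W/\gamma)$. Note that $\nu/\delta=\mu/\gamma$.

**Lemma 3.** *Let $1.2\le\rho\le2$, $f(Y)=\rho Y/(1+Y)$, and $Y_0,\dots,Y_n\in(0,1/20]$.*

1. *If $Y_{j+1}\ge f(Y_j)$ for all $j$, then $\rho^n\le1/Y_0$.*
2. *If $Y_{j+1}\ge f(Y_j)-2\nu$ and $Y_{j+1}\ge Y_j+\delta$ for all $j$, then $n\le\ell/\ln\rho+2+26\nu/\delta$.*

*Proof.* In case 1, $1/Y_{j+1}\le(1+1/Y_j)/\rho$. Hence $20\le1/Y_n\le\rho^{-n}/Y_0+5$.

In case 2, let $Z_j=Y_j-25\nu$. For $j\ge\lceil1+26\nu/\delta\rceil$ we have $Z_j\ge\delta+\nu$. As $f'\ge1.08$ on $[0,1/20]$, for these $j$ we get $Z_{j+1}\ge f(Y_j)-27\nu\ge f(Z_j)$. Apply case 1. ∎

We have $(L-2)\delta<1$. If $\nu>10^{-3}$, this gives $L\le2+10^3\mu/\gamma$, and both bounds hold. So assume $\nu\le10^{-3}$. Call an index $3\le k<L$ *low* if $u_k\le1/40$, *high* if $v_k\le1/40$, and *intermediate* otherwise. Each class is an interval.

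**Intermediate indices.** Proposition 2 and (6) give

$$\Delta_k+\tfrac12\Delta_{k-1}\ge\tfrac14u_kv_k-\nu\ge10^{-3}.$$

Since $\sum_{k\ge2}\Delta_k<1$, there are at most $1500$ such indices. If all $c_k$ vanish, (7) gives the lower bound $v_k/2-\nu\ge10^{-3}$ instead. In that case at most $1500$ indices are low or intermediate.

**Low indices.** Proposition 2 and (6) give

$$u_{k+1}\ge\frac{u_k+u_{k-1}/2}{1+u_k}-\nu.$$

Put $Y_k=u_k+(\rho_1-1)u_{k-1}\le1/20$. Since $\rho_1(\rho_1-1)=1/2$, we obtain $Y_{k+1}\ge\rho_1Y_k/(1+Y_k)-\nu$. Also $Y_{k+1}\ge Y_k+\delta$. By Lemma 3 there are at most $\ell/\ln\rho_1+C(1+\mu/\gamma)$ low indices.

**High indices.** Discard the first one, so that $v_{k-1}\le1/40$. Let $(p,\rho)=(1/2,\rho_2)$ in general, and $(p,\rho)=(1/4,\rho_3)$ if all $c_k$ vanish. Proposition 2 with (6) or (7) gives

$$v_{k+1}\le\frac{pv_k+v_{k-1}/4}{1-v_k/2}+\nu.$$

Put $Y_k=v_k+\rho v_{k-1}/4\le1/20$. By (9),

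$$Y_{k+1}\le\frac{Y_k}{\rho(1-Y_k/2)}+\nu. \tag{10}$$

Rearranging, $Y_k(1+\rho Y_{k+1}/2)\ge\rho Y_{k+1}-\rho\nu$. Hence $Y_k\ge f(Y_{k+1})-2\nu$. Also $Y_k\ge Y_{k+1}+\delta$. Lemma 3, applied in reverse order, bounds the number of high indices by $\ell/\ln\rho+C(1+\mu/\gamma)$.

Adding the counts proves both bounds in terms of $W/\gamma$.

**Dependence on depression.** Suppose all $c_k$ vanish. If $\nu\ge S/10$, then $\ell\le\ln(10/S)$, and we are done.

Otherwise consider the retained high indices. By (C3), $b_{k-1}$ and $b_k$ are at most $0.51$, so $\chi_k\ge S/5$. By Proposition 2, (10) then holds with $-S/10$ in place of $\nu$. Hence $Y_k\ge f(Y_{k+1})$ and $Y_k\ge S/10$. Case 1 of Lemma 3 bounds the number of high indices by $\kappa_0\ln(10/S)+C$. As $1/S=1+\tau_rU$, the theorem follows. ∎

## Appendix B. Proof of Lemma 2

Let $D$ be a large even integer and $R$ a larger integer. Leave the reserved copies of $\xi^k$ unchanged, and add four kinds of neurons.

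1. For each $A\in\mathcal T$, add a *tag*. It joins $A$ and every pattern of $\mathcal G_0$.
2. If $\mathcal G$ is non-empty, add a *block* of $M=D(\lambda-1/2)$ neurons. They join every pattern of $\mathcal G$.
3. For each $A\in\mathcal G$, add $D$ *private* neurons, which join $A$.
4. Add a set $V$ of $R$ neurons. Learn every pair consisting of a neuron of $V$ and a tag, a private neuron or another neuron of $V$.

The fourth step adapts the stabilising pairs of [1, Appendix B]. The resulting patterns are distinct, and the weights among chain neurons are unchanged. The other off-diagonal weights are:

| Pair of neurons | Weight |
|---|---|
| chain and block | $\Lambda$ |
| block and block | $\lvert\mathcal G\rvert\ge\Lambda$, also on the diagonal |
| chain neuron $i$ and the tag of $A$ | $\Pi_i+\mathbf 1_{i\in A}\le\Lambda$ |
| tag and tag, or tag and block | $\lvert\mathcal G_0\rvert\le\lambda$ |
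| chain neuron $i$ and a private neuron of $A$ | $\mathbf 1_{i\in A}$ |
| all others | at most $1$ |

We check (3). Tags, private neurons and neurons of $V$ have diagonal weight at least $R-1$. So they satisfy (3) whenever they are active, if $R$ is chosen last and large. No other sum in (3) depends on $R$.

**The pairs meeting $V$.** Each term in the sum for an inactive neuron is at most $1$. So the sum is at most $2<I$.

**The patterns $\xi^k$ and the tagged patterns of $\mathcal T$.** An inactive new neuron receives at most $1$ from each active chain neuron, and at most $0$ from the tag. Its sum is at most $2<I$. For chain neurons, (3) is (C1) or the hypothesis on $H_i(A)$.

**The patterns of $\mathcal G$.** Inactive private neurons and neurons of $V$ receive only negative terms. For a chain neuron, a block neuron or an inactive tag, the active chain neurons and tags contribute at most some $Q$ in absolute value, independently of $D$ and $R$. In the pattern built from $A$, the block and the private neurons contribute:

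- to chain neuron $i$, the amount $M+D(\mathbf 1_{i\in A}-\lambda)$, which is $D/2$ if $i\in A$ and $-D/2$ otherwise;
- to a block neuron, at least $M+D(1-\lambda)=D/2$;
- to an inactive tag, at most $D(1-\lambda)\le-D$.

Thus (3) holds once $D>2(Q+I+\mu)$.

Every weight between a new neuron and a chain neuron is at most $\Lambda$. Since $\Lambda<h$ and $2\Lambda<I+2\lambda$, all new directions are stable at each $\xi^k$ and $\hat\xi^k$. So the chain remains regular. Finally, $Q$, $D$, $M$ and $R$ can be chosen in this order, each of polynomial size. ∎

## Appendix C. Proof of Proposition 1

We use the following fact, for fixed $c>0$.

**(N)** While $F_i\le-c$, the variable $x_i$ decreases outside an $O(\eta)$-neighbourhood of $0$. It enters that neighbourhood within time $O(\ln(1/\eta))$ and stays there. The symmetric statement holds when $F_i\ge c$.

Indeed, for $y=1-x_i\le1/4$ we have $\dot y\ge(cy+\eta)/2$. For $x_i\le1/2$ we have $\dot x_i\le-cx_i/2+2\eta$. The remaining interval is crossed in bounded time.

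Consider transition $k$, with $s$ at its ideal value $s(t_k)$. By regularity and affinity, the following signs hold on the two edges $\xi^k\to\hat\xi^k\to\xi^{k+1}$.

- For $j\ne k,k+2$, $F_j$ has the strict sign that holds $x_j$ in place.
- $F_k<0$ except at $\xi^k$.
- $F_{k+2}$ is negative at $\xi^k$ and positive on the second edge.

Fix a small $r>0$ such that the strict signs at $\xi^k$ and on the second edge persist within distance $2r$. Choose $\beta_1\ll\dots\ll\beta_{L-1}\ll\min(\beta,r)$, and then $\eta$ and $\varepsilon\ln(1/\eta)$ small. Constants in $O(\beta_k)$ depend only on the chain.

Suppose that at slow time $t_k-\beta_k$ the solution is within $O(\eta)$ of $\xi^k$, and $s$ is within $\beta_k$ of its ideal value. While $x_k\ge1-r$, (N) holds the other rates in place, and

$$F_k=-\sigma-(d_ks_k-\mu-\lambda)(1-x_k)+O(\eta),\qquad \sigma=\theta-d_ks_k-w_ks_{k+1}.$$

The coefficient of $-(1-x_k)$ is close to $h-w_kb_k>0$. Initially $\sigma=O(\beta_k)$. Since $a_k,b_k>S$ and $r$ is small, $\sigma$ increases in slow time at a rate bounded below. So within slow time $O(\beta_k)$, either $x_k$ has reached $1-r$, or $F_k\le-\beta_k$ from then on. In the second case (N) brings $x_k$ to $1-r$ in negligible slow time.

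From there $F_k$ is bounded above by a negative constant, so $x_k$ reaches $r$ in bounded fast time. Meanwhile $x_{k+2}$ remains $O(\eta)$, by Gronwall's inequality. Once $x_k\le r$, all the signs on the second edge are strict. By (N) the solution comes within $O(\eta)$ of $\xi^{k+1}$ in fast time $O(\ln(1/\eta))$.

The transition therefore ends at slow time $t_k+O(\beta_k)$, with an error $O(\beta_k)$ in $s$. This error stays $O(\beta_k)\ll\beta_{k+1}$ while the solution is near $\xi^{k+1}$. So (N) holds the solution there until slow time $t_{k+1}-\beta_{k+1}$, which restores the induction hypothesis. The same argument starts the induction at $\xi^1$. After the last transition, $\xi^L$ remains stable for a positive slow time, which exceeds $\beta$ if $\beta$ is small. ∎
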